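\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{setting}[theo]{Setting}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\diag}{diag}

\title{Optimal controls of strictly convex compositional problems generically have infinite depth}
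\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex optimal control problems with compositional data, neural networks that avoid the curse of dimensionality can be built by unrolling gradient descent. We ask whether the iteration is needed, or whether the optimal control inherits a compositional structure from the data. We consider linear dynamics in $\R^n$, quadratic control costs, and terminal costs $\sum_i\varphi(x_i)$ with a generic convex $C^2$ function $\varphi$, and prove two results. First, if the controllability Gramian is irreducible, then on no ball is the optimal control a finite composition of affine maps and Lipschitz functions of fewer than $n$ variables. It is not even a uniform limit of such compositions with bounded depth and bounded path norm, whatever their width. Second, if the Gramian has no zero entry, then the $k$-th iterate of gradient descent requires exactly $k$ nonlinear layers in the same sense. Both results are unconditional, and the node functions may depend on the problem in an arbitrary way. The proofs remove one layer at a time by zooming into small balls.
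\end{abstract}

\tableofcontents

\section{Introduction}

Grid-based methods for optimal feedback control have a cost that is exponential in the state dimension. Neural networks (NNs) can escape this curse of dimensionality when the target is \emph{compositional}, that is, when it is computed by a finite graph whose nonlinear nodes are regular functions of few variables \cite{Poggio,KG}. Each node can then be approximated separately, at a rate determined by its own dimension.

In optimal control the dynamics and the costs are often compositional, but the function to be approximated is the optimal control. Kang and Gong \cite[Theorem~6.2]{KG} pass from the data to the control by unrolling gradient descent, assuming a strictly convex cost functional. Gr\"une, Kleinberg, Kruse, and Sperl verify this assumption for linear dynamics with separated stage costs \cite[Corollary~3.7]{GKKS}, and obtain weak error bounds under mere convexity \cite[Theorem~4.5]{GKKS}. In these constructions the number of iterations, and hence the depth, grows with the accuracy. This leaves a basic question about the framework open. Is the optimal control of a strictly convex compositional problem itself a compositional function, perhaps with a graph and nodes unrelated to those of the data? Inheritance of structure in an approximate sense is the subject of \cite{Dahmen} for transport equations and of \cite{SSKG} for value functions.

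The question is of the type of Hilbert's thirteenth problem; see \cite{Vitushkin} for a survey. If the nodes need only be continuous, the answer is yes by Kolmogorov's theorem \cite{Kolmogorov}, but no rate follows. The weakest regularity admitted in \cite{KG,Dahmen} is Lipschitz continuity, and here the two classical ways of excluding a representation are unavailable. Vitushkin's entropy argument needs a family of targets that is larger than the family of nodes, whereas our targets are parametrized by one function of one variable. The differential-algebraic method of Hilbert and Ostrowski, developed further in \cite{Stepanova,FKF,Beloshapka}, needs smooth nodes. The depth separations in \cite{ES,Telgarsky} bound the width for restricted classes of activation functions, and the norm-based separation in \cite{OWSS} compares ReLU networks with one and two hidden layers.

In this paper we answer the question in the negative, within the problem class of \cite[Corollary~3.7]{GKKS}. The dynamics are linear, the stage cost is $\frac12\|u\|^2$, and the terminal cost is $\sum_i\varphi(x_i)$, so all nonlinear nodes of the data have one input. First, for generic convex $\varphi\in C^2(\R)$ we determine the smallest node dimension with which the optimal control can be represented (Theorem~\ref{thm:main}). It is the size of the largest irreducible block of the controllability Gramian, and thus equals $n$ unless the problem decouples. Below this dimension, architectures of bounded depth and bounded path norm have an error floor, in the strong and in the weak sense, however many nodes they use. For a suitable $\varphi$, accuracy $\eps$ requires a depth of order at least $\log^*(1/\eps)$ (Theorem~\ref{thm:rate}). Second, we show that generically not a single layer of unrolled gradient descent can be saved (Theorem~\ref{thm:gd}). This gives a strict depth hierarchy for Lipschitz compositional functions of unbounded width. We are not aware of earlier results of either kind for Lipschitz nodes.

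The idea of the proof is as follows. A node in the first nonlinear layer is constant along some direction, and it is nearly affine on most small balls. Because the system is coupled, we can place small copies of a difficult problem so that lines in any given direction meet them in about the expected proportion. On a typical copy the first layer is then nearly affine and can be removed, while the target remains difficult. The scheme resembles depth reduction by random restrictions in circuit complexity \cite{FSS}, with quantitative differentiation in the sense of Dorronsoro \cite{Dorronsoro} as the simplification step.

Section~\ref{sec:framework} defines depth and introduces the control problem. Section~\ref{sec:zoom} proves a lower bound for general interconnections of scalar nonlinearities. Section~\ref{sec:control} applies it to optimal controls and to gradient descent, and Section~\ref{sec:conclusion} lists open questions.

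We use the following notation. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The closed ball of radius $r>0$ about $x$ is $\cB_r(x)$, and $\cB_r:=\cB_r(0)$. Lebesgue measure and cardinality are written $|\cdot|$. Scalar functions act on vectors componentwise, so a tuple $f=(f_1,\dots,f_m)$ acts by $f(z)=(f_i(z_i))_i$. For a class $\mathcal C$ of functions, $\dist_\Omega(F,\mathcal C):=\inf_{y\in\mathcal C}\sup_\Omega|F-y|$. Finally, $\exp^k$ is the $k$-fold iterated exponential, and $\log^*t$ is the least $k$ with $\exp^k(1)\ge t$.

\section{Compositional depth and optimal control}\label{sec:framework}

\subsection{Preliminaries on compositional functions and their depth}

A compositional function in the sense of \cite{KG} and \cite[Definition~2.1 and Assumption~2.2]{GKKS} is computed by a finite directed acyclic graph. Its affine nodes may have any number of inputs. Each remaining node, called a general node, lies in a Sobolev space $W^{s,\infty}$, $s\ge1$, on a cube. In particular it extends to a Lipschitz function on the whole space. We call the largest number of inputs of a general node the \emph{node dimension}. The following classes restrict the depth but not the number of nodes.

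\begin{defi}\label{def:depth}
Let $d\ge1$. Let $\cN_0^d=\cN_0$ be the set of affine $1$-Lipschitz functions $\R^n\to\R$. For $k\ge1$ let $\cN_k^d$ be the convex hull of all functions
\[
\psi(y_1,\dots,y_d),\qquad y_1,\dots,y_d\in\cN_{k-1}^d,
\]
where $\psi\colon\R^d\to\R$ is $1$-Lipschitz for the maximum norm. For a function $F$ on a ball $\Omega$ put
\[
\depth_d(F,\Omega):=\inf\{k\ge0:\ \dist_\Omega(F,\Lambda\cN_k^d)=0\text{ for some }\Lambda>0\},\qquad\inf\emptyset:=\infty.
\]
\end{defi}

The factor $\Lambda$ is a version of the path norm \cite{NTS,EW}. Given a graph, assign the weight $1$ to the input nodes. To a node whose predecessors have weights $\Lambda_l$, assign $\sum_l|w_l|\Lambda_l$ if it is affine with coefficients $w_l$. If it is a general node with Lipschitz constant $L$ for the maximum norm, assign $L\max_l\Lambda_l$. The \emph{path norm} is the weight of the output node.

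\begin{lemma}\label{lem:classes}
\begin{enumerate}[label=(\roman*)]
\item The sets $\cN_k^d$ consist of $1$-Lipschitz functions. They are convex, symmetric, invariant under adding constants, and increasing in $k$ and $d$.
\item If $y\in\cN_k^d$ and $T\colon\R^{n'}\to\R^n$ is affine and $a$-Lipschitz, $a>0$, then $a^{-1}y\circ T\in\cN_k^d$.
\item A scalar compositional function with node dimension at most $d$, path norm at most $\Lambda>0$, and at most $k$ general nodes on every directed path lies in $\Lambda\cN_k^d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Items (i) and (ii) follow by induction on $k$; for (ii) replace each $\psi$ by $a^{-1}\psi(a\,\cdot)$. Item (iii) follows by induction along the graph. Nodes of weight zero are constant. At an affine node use convexity and symmetry, and at a general node absorb the weights into $\psi$.
\end{proof}

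Thus a compositional function of node dimension at most $d$ has finite $\depth_d$. So has every uniform limit of NNs of bounded depth and path norm, even if each neuron has its own Lipschitz activation function. Some bound on $\Lambda$ is needed in Definition~\ref{def:depth}, since shallow NNs are dense in the continuous functions on a ball \cite{Pinkus}.

\subsection{Linear control problems with separable terminal costs}

\begin{setting}\label{set:control}
Let $n\ge2$ and $q,N\in\N$, let $A\in\R^{n\times n}$ be invertible, and let $B\in\R^{n\times q}$. Put
\[
G:=(A^{N-1}B,\dots,AB,B),\qquad W:=GG^\top,
\]
so that the control sequence $U\in\R^{qN}$ steers $x^+=Ax+Bu$ from $x$ to $A^Nx+GU$, and $W$ is the controllability Gramian. Let $\cP$ be the set of convex functions in $C^2(\R)$, with the topology of locally uniform convergence of the derivatives of order $0,1,2$. For $\varphi\in\cP$ let
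\[
J(x,U):=\tfrac12\|U\|^2+\sum_{i=1}^n\varphi\big((A^Nx+GU)_i\big),\qquad V(x):=\inf_UJ(x,U).
\]
The connected components of the graph on $\{1,\dots,n\}$ with an edge between $i$ and $l$ whenever $W_{il}\ne0$ are called blocks. For $1\le j\le qN$ let $c_j$ be the $j$-th column of $G$. Let $\kappa_j$ be the largest size of a block on which $c_j$ has a nonzero entry, with $\kappa_j:=0$ if $c_j=0$.
\end{setting}

The space $\cP$ is completely metrizable. A property holds for \emph{generic} $\varphi$ if it holds on a countable intersection of dense open subsets of $\cP$. By Baire's theorem such a set is dense. The polynomials with positive second derivative are also dense, as one sees by approximating $\sqrt{\varphi''}$ by polynomials.

\begin{lemma}\label{lem:optimality}
Assume Setting~\ref{set:control}. Then $J(x,\cdot)$ has a unique minimizer, namely $U^*(x)=-G^\top\varphi'(z)$, where $z$ is the unique solution of
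\begin{equation}\label{eq:optimality}
z=A^Nx-W\varphi'(z).
\end{equation}
The map $U^*$ is $C^1$ and depends continuously on $\varphi$, uniformly on balls. Its component $U_j^*$ is a sum of $C^1$ functions, each of at most $\kappa_j$ coordinates of $A^Nx$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:optimality}]
We have $\nabla_UJ=U+G^\top\varphi'(A^Nx+GU)$ and $D_U^2J\succeq\Id$. Hence there is a unique stationary point $U^*(x)$, it is the minimizer, and it is $C^1$ in $x$. Its terminal state solves \eqref{eq:optimality}. Conversely, if $z$ solves \eqref{eq:optimality}, then $-G^\top\varphi'(z)$ has terminal state $z$ and is stationary. By strong convexity, replacing $\varphi$ by $\tilde\varphi$ moves the minimizer by at most $\|G^\top(\tilde\varphi'-\varphi')(z)\|$. The last claim holds because \eqref{eq:optimality} decouples into one equation for each block.
\end{proof}

\begin{ex}\label{ex:scalar}
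Let $A=\Id$, $B=(1,\dots,1)^\top$, and $N=1$. The optimal control is the root $u$ of
\[
u+\varphi'(x_1+u)+\dots+\varphi'(x_n+u)=0.
\]
All entries of $W$ equal one, so $\kappa_1=n$. We will see that, for generic $\varphi$, this scalar equation cannot be solved by any finite formula built from sums and Lipschitz functions of $n-1$ variables.
\end{ex}

\section{Removing layers by zooming}\label{sec:zoom}

\subsection{Auxiliary estimates}

The first lemma is a weak form of Dorronsoro's theorem \cite{Dorronsoro}, for which we include a proof. For a $1$-Lipschitz function $y$ write
\[
\beta_y(x,\delta):=\delta^{-1}\dist_{\cB_\delta(x)}(y,\cN_0)\in[0,1].
\]

\begin{lemma}\label{lem:diff}
Let $y\colon\R^n\to\R$ be $1$-Lipschitz, let $K\ge2$ be an integer, and let $\delta_l=\delta_0K^{-2l}$ with $\delta_0\in(0,1]$. Then, with $C$ depending only on $n$,
\[
\sum_{l=1}^K\int_{\cB_1}\beta_y(x,\delta_l)\,dx\le CK^{1-1/(2n)}.
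\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $\chi$ be a smooth probability density supported in $\cB_1$. Let $y_l$ be the mollification of $y$ with $\chi$ at the scale $\sigma_l:=K\delta_l$. Then $|y-y_{l+1}|\le\sigma_{l+1}=\delta_l/K$. The first-order Taylor polynomial of $y_l$ at $x$ lies in $\cN_0$, and on $\cB_{\delta_l}(x)$ it differs from $y_l$ by at most $C\delta_l^2/\sigma_l=C\delta_l/K$. Put $e_l:=\|\nabla y_{l+1}-\nabla y_l\|\le2$. Morrey's inequality with exponent $2n$ bounds the oscillation of $y_{l+1}-y_l$ on this ball and gives
\begin{equation}\label{eq:morrey}
\beta_y(x,\delta_l)\le\frac CK+C\Big(\frac1{|\cB_{\delta_l}|}\int_{\cB_{\delta_l}(x)}e_l^2\Big)^{1/(2n)}.
\end{equation}
On $\cB_2$ the function $\nabla y_l$ is the mollification of $\mathbf 1_{\cB_3}\nabla y$. For every frequency $\omega$,
\[
\sum_l|\hat\chi(\sigma_{l+1}\omega)-\hat\chi(\sigma_l\omega)|\le\int_0^\infty\|\omega\|\,\|\nabla\hat\chi(s\omega)\|\,ds\le C.
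\]
Plancherel's theorem therefore yields $\sum_l\int_{\cB_2}e_l^2\le C$. Now integrate \eqref{eq:morrey} over $\cB_1$, sum over $l$, and apply H\"older's inequality and Fubini's theorem.
\end{proof}

A \emph{comb} of period $\pi>0$ and density $1/K\le1$ is the union of the translates by $\pi\Z$ of an interval of length $\pi/K$. The translates are its teeth. Combs of very different periods are visited almost independently.

\begin{lemma}\label{lem:comb}
Let $\mu,\nu\ge1$. For $1\le i\le p$ let $t_i\colon\R\to\R$ have difference quotients with moduli in an interval $[s_i,\nu s_i]\subset[1/\mu,\mu]$, and let $T_i$ be a comb of period $\pi_i$ and density $1/K$. Assume $\pi_{i+1}\le\pi_i/(4\mu^2K)$ for $i<p$. Then every bounded interval $H$ with $|H|\ge4\mu\pi_1$ satisfies
\[
(2\nu K)^{-p}|H|\le\big|\{\tau\in H:\ t_i(\tau)\in T_i\text{ for all }i\}\big|\le(2\nu/K)^p|H|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
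Each $t_i$ is a monotone bijection. If $E$ is an interval with $|t_i(E)|\ge4\pi_i$, then $t_i(E)$ meets at most $2|t_i(E)|/\pi_i$ teeth of $T_i$ and contains at least $|t_i(E)|/(2\pi_i)$ of them. The preimages of the former have total length at most $2\nu|E|/K$, and those of the latter at least $|E|/(2\nu K)$. The preimage $E'$ of a tooth is an interval with $|t_{i+1}(E')|\ge\pi_i/(\mu^2K)\ge4\pi_{i+1}$. Iterate, starting with $E=H$.
\end{proof}

The third lemma is a quantitative variant of the Schwartz--Zippel lemma \cite{Schwartz}.

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial in $p$ variables that is affine in each variable and has a coefficient of modulus at least $b>0$. Let $a\ge1$, and let $E_1,\dots,E_p\subset[-a,a]$ each consist of $K$ points with mutual distances at least $s\in(0,2]$. Then $|Q|\ge b\,(s/(4a))^p$ at all but at most $pK^{p-1}$ points of $E_1\times\dots\times E_p$.
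\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $p=1$ and $Q(t)=q_1t+q_0$. If $|q_1|\ge b/(2a)$, then at most one point of $E_1$ has $|Q|<bs/(4a)$. Otherwise $|q_0|\ge b$, and $|Q|\ge b/2$ on $[-a,a]$. For general $p$, substitute the variables one at a time. By the case $p=1$, each substitution reduces the largest modulus of a coefficient by at most the factor $s/(4a)$, except for at most one of the $K$ values.
\end{proof}

\subsection{Interconnections of scalar nonlinearities}

Equation \eqref{eq:optimality} and unrolled gradient descent both have the form
\begin{equation}\label{eq:system}
z=\theta+Px+Sf(z),\qquad F(x)=c^\top f(z),
\end{equation}
which is also that of implicit NNs \cite{Implicit}. We treat them together.

\begin{setting}\label{set:system}
Let $n\ge2$, $P\in\R^{m\times n}$, $S\in\R^{m\times m}$, and $c\in\R^m$. For $D=\diag(D_1,\dots,D_m)$ put $Z(D):=(\Id-SD)^{-1}P$ where defined. Let $D^0$ be a diagonal matrix and $i_0$ an index such that $\Id-SD^0$ is invertible, no row of $Z(D^0)$ is zero, and
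\[
\big(c^\top(\Id-D^0S)^{-1}\big)_{i_0}\ne0.
\]
For nonempty sets $I\subset I'\subset\{1,\dots,m\}$ we say that $I'$ \emph{bends} $I$ if, for all $i\in I$ and all $v\in\R^n\setminus\{0\}$, the rational function $D\mapsto(Z(D)v)_i$ does not vanish identically on the diagonal matrices that agree with $D^0$ outside $I'$.
\end{setting}

In words, by changing slopes in $I'$ one can make each $z_i$, $i\in I$, vary along any prescribed direction. In the rest of this section, $C$ denotes constants that depend only on the data of Setting~\ref{set:system}.

Let $\cD(r)$ be the set of diagonal matrices with $\|D-D^0\|\le r$. Fix a unit vector $v_0$ such that $Z(D^0)v_0$ has no zero entry. By Cramer's rule,
\[
Q_{i,v}(D):=\det(\Id-SD)\,(Z(D)v)_i
\]
is a polynomial that is affine in each $D_l$. By continuity and the compactness of the unit sphere, we can fix $r_0\in(0,1]$ and $C_0\ge1$ with the following properties.
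\begin{enumerate}[label=(\alph*)]
\item $r_0\|(\Id-SD^0)^{-1}S\|\le\frac12$.
\item For $D\in\cD(r_0)$ we have $\|Z(D)\|\le C_0$. Moreover, $(c^\top(\Id-DS)^{-1})_{i_0}$ and all entries of $Z(D)v_0$ have modulus at least $1/C_0$.
\item Let $I'$ bend $I$, $i\in I$, and $\|v\|=1$. If the $D_l$, $l\notin I'$, are frozen within $r_0$ of $D_l^0$, then $Q_{i,v}$, as a polynomial in the remaining entries, has a coefficient of modulus at least $1/C_0$.
\end{enumerate}

Call $f=(f_1,\dots,f_m)$ \emph{admissible} if every $t\mapsto f_i(t)-D_i^0t$ is $r_0$-Lipschitz. By (a), the map $z\mapsto(\Id-SD^0)^{-1}(\theta+Px+S(f(z)-D^0z))$ is then a contraction with constant $\frac12$. So \eqref{eq:system} has a unique solution $z(x)$. If $\tilde z,\tilde F$ belong to another admissible $\tilde f$ and the same $\theta$, the contraction property gives
\begin{equation}\label{eq:stability}
\|\tilde z(x)-z(x)\|+|\tilde F(x)-F(x)|\le C\|\tilde f(z(x))-f(z(x))\|.
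\end{equation}
Taking difference quotients of the $f_i$, we also find for all $x,x'$ that
\begin{equation}\label{eq:increment}
z(x')-z(x)=Z(D)(x'-x)\quad\text{for some }D\in\cD(r_0).
\end{equation}

A \emph{pattern} is a tuple $h=(h_1,\dots,h_m)$ of $1$-periodic Lipschitz functions with $h_i(0)=0$. It is called $\lambda$-Lipschitz if every $h_i$ is, and supported in $I$ if $h_i=0$ for $i\notin I$. We write $F_{D,h,\theta}$ for the output of \eqref{eq:system} with $f(z)=Dz+h(z)$.

\subsection{Elimination of the first layer}

The next lemma is the central step. It builds a target containing many small copies of a given one, such that every approximant loses a layer on one of the copies.

\begin{lemma}\label{lem:zoom}
Assume Setting~\ref{set:system}. Let $I'$ bend $I$, and let $h$ be a $\lambda$-Lipschitz pattern supported in $I$. Let $\gamma>0$ with $\lambda+\gamma\le r_0$, and let $K\ge C/\gamma$ be an integer, with $C$ sufficiently large. Then there is a $(\lambda+\gamma)$-Lipschitz pattern $\tilde h$ supported in $I'$ with the following property. For all $D\in\cD(r_0-\lambda-\gamma)$, $\theta\in\R^m$, $k\ge1$, and $y\in\cN_k^{n-1}$, there exist a ball $\cB_\delta(x)\subset\cB_1$ with $\delta\ge e^{-K^2}$, a matrix $D'\in\cD(r_0-\lambda)$, $\theta'\in\R^m$, and $a\in\R$ such that
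\begin{align}
F_{D,\tilde h,\theta}(x+\delta\xi)&=a+\delta F_{D',h,\theta'}(\xi)\qquad\text{for all }\xi\in\cB_1,\label{eq:copy}\\
\dist_{\cB_\delta(x)}(y,\cN_{k-1}^{n-1})&\le Cn^kK^{-1/(2n)}\delta.\label{eq:drop}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
\emph{Step 1: The new pattern.} Put $p:=|I|$ and
\[
\mu:=K^{2m+1},\qquad M:=K^{4m+4},\qquad\rho:=M^{-m-1},\qquad\delta_l:=M^{-2m-2}K^{-2l}\quad(1\le l\le K).
\]
Since $K$ is large, we have $\mu\ge C_0$, $M\ge8\mu^2K$, and $\delta_K\ge e^{-K^2}$.

Let $b$ be the continuous $1$-periodic function with $b(0)=0$ and slope $(2l-K-1)/K$ on $[\frac{l-1}K,\frac lK]$, $1\le l\le K$. These slopes sum to zero. Set $b_i(t):=\gamma M^{-i}b(M^it)$ for $i\in I'$, and $b_i:=0$ otherwise.

For each $i$, cut $\R$ at the multiples of $M^{-m-1-i}/K$ and label the resulting intervals cyclically by $1,\dots,K$. Define
\[
\tilde h_i(t):=b_i(t)+\delta_lh_i(t/\delta_l)\qquad\text{on the intervals with label }l.
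\]
All endpoints are multiples of every $\delta_l$, so the second term vanishes there. Hence $\tilde h$ is a $(\lambda+\gamma)$-Lipschitz pattern supported in $I'$, and $|\tilde h_i-b_i|\le\delta_1$.

\emph{Step 2: The copies.} Fix $D$ and $\theta$. Let $z(x)$ solve \eqref{eq:system} with $f_i(t)=D_it+\tilde h_i(t)$, and let $\bar z(x)$ solve it with $f_i(t)=D_it+b_i(t)$. By \eqref{eq:stability}, $\|z-\bar z\|\le C\delta_1$. Using right derivatives, put
\[
D(x):=D+\diag\big(b_i'(\bar z_i(x))\big)\in\cD(r_0-\lambda).
\]
Call $x$ \emph{regular} if, for all $i\in I'$, the distance from $\bar z_i(x)$ to the kink set $M^{-i}K^{-1}\Z$ of $b_i$ exceeds $2C_0\rho$. In that case, on $\cB_\rho(x)$ the map $D(\cdot)$ is constant and $\bar z$ is affine with derivative $Z(D(x))$.

For the index $i$, let $T_{i,l}$ be the union of the middle halves of the intervals with label $l$. This is a comb of period $M^{-m-1-i}$ and density $1/(2K)$. Put
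\[
X_l:=\{x\in\R^n:\ \bar z_i(x)\in T_{i,l}\text{ for all }i\in I\}.
\]
A \emph{window} is a pair $(x,l)$ such that $x\in X_l\cap\cB_{1/2}$ is regular.

Let $(x,l)$ be a window, $\delta:=\delta_l$, and $\xi\in\cB_1$. Then $\|z(x+\delta\xi)-\bar z(x)\|\le C\delta_1$, which is smaller than both $\rho$ and $M^{-2m-1}/(4K)$. So $z_i(x+\delta\xi)$ stays in an interval, independent of $\xi$, on which
\[
D_it+\tilde h_i(t)=e_i+D_i(x)t+\delta h_i(t/\delta)
\]
for a constant $e_i$. Consequently $w:=z(x+\delta\xi)/\delta$ satisfies
\[
w=\theta'+P\xi+S\big(D(x)w+h(w)\big),\qquad\theta':=(\theta+Px+Se)/\delta.
\]
Thus \eqref{eq:copy} holds for every window, with $D'=D(x)$ and $a=c^\top e$.

\emph{Step 3: The measure of the windows.} By \eqref{eq:increment} and (b), the functions $\tau\mapsto\bar z_i(x+\tau v_0)$ have difference quotients with moduli in $[1/C_0,C_0]$. We apply Lemma~\ref{lem:comb} to them, with $\nu=C_0^2$, and integrate over the lines parallel to $v_0$. This gives three estimates.
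\begin{enumerate}[label=(\roman*)]
\item For every $l$ we have $|X_l\cap\cB_{1/2}|\ge K^{-p}/C$. Moreover, $X_l$ fills at most the fraction $CK^{-p}$ of any segment of length $\rho$ parallel to $v_0$.
\item Each of the $K^{|I'|}$ possible values of $D(x)$ is taken on a subset of $\cB_1$ of measure at most $CK^{-|I'|}$. Here the combs have periods $M^{-i}$, $i\in I'$, and density $1/K$.
\item The set of $x\in\cB_1$ for which some $\bar z_i(x)$, $i\in I'$, is within $3C_0\rho$ of a kink of $b_i$ has measure at most $C/K$. Here each $i$ is treated separately, with a comb of density at most $6C_0K/M\le1/K$.
\end{enumerate}
For a measurable set $E$, translation invariance and (i) imply
\begin{equation}\label{eq:exceptional}
|X_l\cap E|=\int\frac1\rho\int_0^\rho\mathbf 1_{X_l\cap E}(x+\tau v_0)\,d\tau\,dx\le CK^{-p}\,\big|\{x:\dist(x,E)\le\rho\}\big|.
\end{equation}
By (iii), the points of $X_l\cap\cB_{1/2}$ that are not regular therefore have measure at most $CK^{-p-1}$. Hence the set of windows has measure at least $K^{1-p}/C$ for the product of Lebesgue measure and counting measure. Let $\mathbb E$ denote the average over this set. Note that it does not depend on the approximant.

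\emph{Step 4: A single node.} Let $y$ be $1$-Lipschitz and constant along the lines parallel to a unit vector $v$. We claim that
\begin{equation}\label{eq:single}
\mathbb E\,\beta_y(x,\delta_l)\le CK^{-1/(2n)}.
\end{equation}
Call $x$ \emph{good} if $|(Z(D(x))v)_i|\ge1/\mu$ for all $i\in I$, and \emph{bad} otherwise. Each entry of $D(x)$ with index in $I'$ ranges over $K$ values with spacing $2\gamma/K$. By (c) and Lemma~\ref{lem:poly}, all but at most $m^2K^{|I'|-1}$ values of $D(x)$ satisfy
\[
\min_{i\in I}|(Z(D(x))v)_i|\ge C^{-1}(\gamma/K)^m\ge1/\mu.
\]
By (ii), the bad points of $\cB_1$ have measure at most $C/K$. All points within distance $\rho$ of the set of regular bad points are bad. So \eqref{eq:exceptional} shows that the windows with bad $x$ have total measure at most $CK^{-p}$. They contribute at most $C/K$ to \eqref{eq:single}.

Let $E$ be the set of regular good points of $\cB_{1/2}$. Since $\beta_y(\cdot,\delta_l)$ is constant along $v$,
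\[
\int_{X_l\cap E}\beta_y(x,\delta_l)\,dx=\int\beta_y(x,\delta_l)\,\frac1\rho\int_0^\rho\mathbf 1_{X_l\cap E}(x+\tau v)\,d\tau\,dx.
\]
The inner average vanishes unless the segment $x+[0,\rho]v$ meets $E$. If it does, then $x\in\cB_1$, and on the segment each $\bar z_i$, $i\in I$, is affine with a slope of modulus in $[1/\mu,\mu]$. Lemma~\ref{lem:comb} with $\nu=1$ then bounds the inner average by $K^{-p}$. Summing over $l$ and using Lemma~\ref{lem:diff}, we obtain at most $CK^{1-p-1/(2n)}$. Division by the measure of the set of windows proves \eqref{eq:single}.

\emph{Step 5: The whole layer.} For $y\in\cN_k^{n-1}$ and a window $(x,l)$ put
\[
\Delta_k(y):=\delta_l^{-1}\dist_{\cB_{\delta_l}(x)}(y,\cN_{k-1}^{n-1}).
\]
This quantity is continuous in $x$, and it is convex in $y$ because $\cN_{k-1}^{n-1}$ is convex. A function of $n-1$ affine functions is constant along some direction. Hence \eqref{eq:single} and convexity give $\mathbb E\Delta_1(y)\le CK^{-1/(2n)}$ for all $y\in\cN_1^{n-1}$. For $k\ge2$, approximating the arguments of $\psi$ gives
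\[
\Delta_k\big(\psi(y_1,\dots,y_{n-1})\big)\le\sum_{i=1}^{n-1}\Delta_{k-1}(y_i).
\]
By convexity and induction, $\mathbb E\Delta_k(y)\le C(n-1)^{k-1}K^{-1/(2n)}$ for all $y\in\cN_k^{n-1}$. Therefore some window satisfies \eqref{eq:drop}.
\end{proof}

Repeating this step removes all layers.

\begin{prop}\label{prop:hard}
Assume Setting~\ref{set:system}. Let $k\ge0$ and $\{i_0\}=I_0\subset I_1\subset\dots\subset I_k$, where each $I_s$ with $s\ge1$ bends $I_{s-1}$. For all $\Lambda\ge1$ and $\gamma\in(0,r_0]$ there is a $\gamma$-Lipschitz pattern $h$ such that
\begin{equation}\label{eq:eta}
\dist_{\cB_1}(F_{D^0,h,0},\Lambda\cN_k^{n-1})\ge\eta:=1\Big/\exp^k\Big(\big(C(k+1)n^k\Lambda/\gamma\big)^{9n}\Big).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put $\gamma':=\gamma/(k+1)$, $t_0:=Cn^k\Lambda/\gamma'$ with $C$ large, and $t_s:=\exp(5t_{s-1}^{8n})$. For $0\le s\le k$ we construct an $(s+1)\gamma'$-Lipschitz pattern $h^s$ supported in $I_s$ such that
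\begin{equation}\label{eq:induction}
\dist_{\cB_1}(F_{D,h^s,\theta},\Lambda\cN_s^{n-1})\ge1/t_s\qquad\text{for all }D\in\cD(r_0-(s+1)\gamma'),\ \theta\in\R^m.
\end{equation}

For $s=0$ let $M_0:=\lceil C_0\rceil$ and $h_{i_0}^0(t):=\gamma'M_0^{-1}\dist(M_0t,\Z)$. Along the diameter of $\cB_1$ parallel to $v_0$, the function $z_{i_0}$ runs through at least two periods of $h_{i_0}^0$. So this diameter contains two segments of length at least $1/C$ on which the output is affine with slopes $c^\top D^\pm Z(D^\pm)v_0$. Here $D^\pm$ arises from $D$ by adding $\pm\gamma'$ to the entry $i_0$. We have
\[
D^+Z(D^+)-D^-Z(D^-)=(\Id-D^+S)^{-1}(D^+-D^-)Z(D^-).
\]
By (b), the two slopes differ by at least $2\gamma'/C_0^2$. Hence the output has distance at least $\gamma'/C\ge1/t_0$ from every affine function.

Let $s\ge1$ and $t:=t_{s-1}$. Apply Lemma~\ref{lem:zoom} to $h^{s-1}$, with $\gamma'$ in place of $\gamma$ and $K:=\lceil t^{4n}\rceil$, and call the result $h^s$. Given $D$, $\theta$, and $y\in\cN_s^{n-1}$, take the ball provided by the lemma. Since $t\ge t_0$, we have $\Lambda Cn^sK^{-1/(2n)}<1/(2t)$. So there is $\tilde y\in\cN_{s-1}^{n-1}$ with $\Lambda|y-\tilde y|\le\delta/(2t)$ on this ball. By Lemma~\ref{lem:classes}, the function $\xi\mapsto(\Lambda\tilde y(x+\delta\xi)-a)/\delta$ lies in $\Lambda\cN_{s-1}^{n-1}$. Now \eqref{eq:copy} and the induction hypothesis give
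\[
\sup_{\cB_1}|F_{D,h^s,\theta}-\Lambda y|\ge\frac\delta t-\frac\delta{2t}\ge\frac{e^{-K^2}}{2t}\ge\frac1{t_s}.
\]
This proves \eqref{eq:induction}. Finally, $t_{s-1}\ge45n$ implies $t_s^{9n}\le\exp(t_{s-1}^{9n})$, and so $t_k\le\exp^k(t_0^{9n})$.
\end{proof}

\section{Depth of optimal controls and of gradient descent}\label{sec:control}

\subsection{Inserting a pattern into the terminal cost}

The Lipschitz constant of the pattern in Proposition~\ref{prop:hard} can be as small as we like. A rescaled copy can therefore be added to $\varphi'$ with little change to $\varphi''$.

\begin{lemma}\label{lem:insert}
Let $\varphi_0\in C^2(\R)$ and $z^0=Px^0+S\varphi_0'(z^0)$. Assume the situation of Proposition~\ref{prop:hard}, with $D^0=\diag(\varphi_0''(z^0))$ and $\gamma\le r_0/2$. There are an integer $R$, depending only on the data of Setting~\ref{set:system}, and smooth $\gamma$-Lipschitz functions $g_1,\dots,g_m$ supported in $[-R-1,R+1]$ with the following property. Let $\varphi\in C^2(\R)$ and $r>0$ satisfy
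\begin{equation}\label{eq:insert}
\varphi'(z_i^0+rt)=\varphi_0'(z_i^0+rt)+rg_i(t)\qquad(|t|\le R,\ 1\le i\le m),
\end{equation}
and let $z=Px+S\varphi'(z)$ have a unique solution $z(x)$ for each $x$. If $r$ is sufficiently small, or if $\varphi_0$ is quadratic, then
\[
\dist_{\cB_r(x^0)}\big(c^\top\varphi'(z(\cdot)),\Lambda\cN_k^{n-1}\big)\ge r\eta/2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Choose $R$ such that the solution of \eqref{eq:system} lies in $[-R,R]^m$ whenever $\theta=0$, $x\in\cB_1$, and $f$ is admissible with all $|f_i(0)|\le1$. Let $h$ be the pattern from Proposition~\ref{prop:hard}. As $h_i$ vanishes on $\Z$, the function $h_i\mathbf 1_{[-R,R]}$ is $\gamma$-Lipschitz. Let $g_i$ be a mollification of it at uniform distance at most $\eps\le1$, with $\eps$ to be chosen.

Define $f_i(t):=(\varphi'(z_i^0+rt)-\varphi_0'(z_i^0))/r$ on $[-R,R]$, and extend it continuously with slope $D_i^0$. By \eqref{eq:insert}, $f_i(t)-D_i^0t-g_i(t)$ tends to zero in $C^1([-R,R])$ as $r\to0$, and it vanishes there if $\varphi_0$ is quadratic. So $f$ is admissible, and $|f_i(t)-D_i^0t-h_i(t)|\le2\eps$ on $[-R,R]$.

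For $\xi\in\cB_1$ let $w=P\xi+Sf(w)$. Then $w\in[-R,R]^m$, and uniqueness gives $z(x^0+r\xi)=z^0+rw$. Hence
\[
c^\top\varphi'(z(x^0+r\xi))=c^\top\varphi_0'(z^0)+r\,c^\top f(w).
\]
By \eqref{eq:stability}, $|c^\top f(w)-F_{D^0,h,0}(\xi)|\le C\eps$. Choose $\eps$ with $C\eps\le\eta/2$, and apply \eqref{eq:eta} and Lemma~\ref{lem:classes}.
\end{proof}

\begin{remark}\label{rem:insert}
Suppose that $\varphi_0''>0$ and that the entries of $z^0$ are distinct. Define $\varphi$ by $\varphi(0)=\varphi_0(0)$ and
\[
\varphi'(t)=\varphi_0'(t)+\sum_i r\,g_i\big((t-z_i^0)/r\big).
\]
Taking first $\gamma$ and then $r$ small, we obtain a function in $\cP$ that satisfies \eqref{eq:insert} and lies in any prescribed neighborhood of $\varphi_0$.
\end{remark}

\subsection{Optimal controls}

We can now prove the main result. It shows that the decoupling in Lemma~\ref{lem:optimality} is generically the only way to lower the node dimension.

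\begin{theo}\label{thm:main}
Assume Setting~\ref{set:control}. For generic $\varphi\in\cP$, every ball $\Omega\subset\R^n$, every $1\le j\le qN$, and every $d\ge1$,
\[
\depth_d(U_j^*,\Omega)\le1\quad\text{if }d\ge\kappa_j,\qquad\qquad\depth_d(U_j^*,\Omega)=\infty\quad\text{if }d<\kappa_j.
\]
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement follows from Lemmas~\ref{lem:optimality} and~\ref{lem:classes}. For the second, Lemma~\ref{lem:classes}(ii) allows us to use $A^Nx$ as the variable, which we again call $x$. Fix $j$, $1\le d<\kappa_j$, $k,\Lambda\in\N$, and a ball $\Omega$ with rational center and radius. There are countably many such choices, so it suffices to show that
\begin{equation}\label{eq:open}
\{\varphi\in\cP:\ \dist_\Omega(U_j^*,\Lambda\cN_k^d)>0\}
\end{equation}
is open and dense. It is open by Lemma~\ref{lem:optimality}.

Let $\varphi_0\in\cP$ with $\varphi_0''>0$. The map $z\mapsto z+W\varphi_0'(z)$ is continuous and onto. Hence there is a vector $z^0$ with distinct entries whose image $x^0$ is interior to $\Omega$. Choose a block of size $\kappa_j$ on which $c_j$ is nonzero, and freeze the coordinates of $x$ outside this block at those of $x^0$. The other blocks then contribute a constant to $U_j^*$. By Lemma~\ref{lem:classes} we may thus assume that there is only one block, that $c_j\ne0$, and that $d\le n-1$.

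We verify Setting~\ref{set:system} for
\[
m=n,\qquad P=\Id,\qquad S=-W,\qquad c=-c_j,\qquad D^0=\diag(\varphi_0''(z^0)).
\]
The eigenvalues of $WD^0$ are nonnegative, so $Z(D^0)=(\Id+WD^0)^{-1}$ exists and has no zero row. An index $i_0$ exists because $c\ne0$.

Next we show that $\{1,\dots,n\}$ bends itself. Let $v\ne0$ and fix $i$. If $v_i\ne0$, then $(Z(0)v)_i\ne0$. Otherwise choose a shortest path $i,l_1,\dots,l_p$ in the graph of $W$ from $i$ to the support of $v$. Let $D$ have the entry $t$ at $l_1,\dots,l_p$ and zero elsewhere. Among these vertices only $l_p$ lies in the support of $v$, and the path is the only walk of length at most $p$ from $i$ to $l_p$ through them. The Neumann series gives
\[
(Z(D)v)_i=(-t)^pW_{il_1}W_{l_1l_2}\cdots W_{l_{p-1}l_p}v_{l_p}+O(t^{p+1}),
\]
which is not identically zero.

We may therefore take $I_1=\dots=I_k=\{1,\dots,n\}$. Lemma~\ref{lem:insert} and Remark~\ref{rem:insert} give elements of \eqref{eq:open} arbitrarily close to $\varphi_0$. Hence this set is dense.
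\end{proof}

In the terminology of \cite{KG,GKKS}, the theorem has the following consequences.

\begin{corollary}\label{cor:main}
Assume Setting~\ref{set:control}, let $\varphi$ be generic, let $1\le d<\kappa_j$, and let $\Omega$ be a ball.
\begin{enumerate}[label=(\roman*)]
\item No compositional function of node dimension at most $d$ agrees with $U_j^*$ on $\Omega$.
\item No compositional function of node dimension at most $d$ with nodes in $W^{2,\infty}$ agrees with the value function $V$ on $\Omega$.
\item For all $k$ and $\Lambda$ there is $\eps>0$ such that every map $\Psi\colon\R^n\to\R^{qN}$ with $\Psi_j\in\Lambda\cN_k^d$ satisfies
\[
\sup_{x\in\Omega}\|\Psi(x)-U^*(x)\|\ge\eps\qquad\text{and}\qquad\sup_{x\in\Omega}\big(J(x,\Psi(x))-V(x)\big)\ge\eps^2/2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Item (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:classes}(iii). For (ii), stationarity gives $\nabla V=(A^N)^\top\varphi'(z)$, so $U^*$ is a linear image of $\nabla V$. Suppose that $V$ had a representation as in (ii). By the chain rule, $\nabla V$ would be a polynomial in the first derivatives of the nodes, evaluated at their inputs. These derivatives are Lipschitz functions of at most $d$ variables, and products can be formed from squares and affine nodes. This contradicts (i). Item (iii) follows from Theorem~\ref{thm:main} and $J(x,U)-V(x)\ge\frac12\|U-U^*(x)\|^2$.
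\end{proof}

By Example~\ref{ex:scalar} and item (ii), one step of dynamic programming with a scalar input can raise the required dimension of $C^2$ nodes from $1$ to $n$. We next quantify the error floor for a single terminal cost. The path norm may now grow exponentially with the depth.

\begin{theo}\label{thm:rate}
Assume Setting~\ref{set:control}, let $\kappa_j=n$, and let $\Omega$ be a ball. There is $\varphi\in\cP$ with $\frac12\le\varphi''\le\frac32$ such that, for every $L\ge1$ and all sufficiently large $k$,
\[
\dist_\Omega(U_j^*,L^k\cN_k^{n-1})\ge1/\exp^{k+2}(k).
\]
In particular, accuracy $\eps$ requires $k\ge(1-o(1))\log^*(1/\eps)$ as $\eps\to0$.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use the system from the proof of Theorem~\ref{thm:main}, with $\varphi_0(t)=t^2/2$. Then $D^0=\Id$ at every base point, so $r_0$, $R$, and $C$ depend neither on the base point nor on $k$. Choose $z^0$ with distinct entries such that $(\Id+W)z^0$ is interior to $A^N\Omega$. For $k\ge1$ put
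\[
r_k:=8^{-k},\qquad z^k:=z^0+2(R+1)r_k(1,\dots,1)^\top.
\]
For all $k$ from some $k_0$ on, we have $1/k\le r_0/2$ and $\cB_{r_k}((\Id+W)z^k)\subset A^N\Omega$, and the intervals $z_i^0+(R+1)r_k[1,3]$ are pairwise disjoint. Let $g^k$ be given by Lemma~\ref{lem:insert} for the base point $z^k$, $\Lambda=k^k$, and $\gamma=1/k$. Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(t)=t+\sum_{k\ge k_0}\sum_{i=1}^nr_k\,g_i^k\big((t-z_i^k)/r_k\big).
\]
The summands have disjoint supports, and their derivatives are bounded by $1/k$. So the differentiated series converges uniformly, $\varphi\in C^2(\R)$, and $\frac12\le\varphi''\le\frac32$.

For large $k$ we have $\|A^{-N}\|L^k\le k^k$. Lemmas~\ref{lem:insert} and~\ref{lem:classes} then bound the reciprocal of the distance by
\[
2\cdot8^k\exp^k\Big(\big(C(k+1)n^kk^{k+1}\big)^{9n}\Big).
\]
The argument of $\exp^k$ is $e^{O(k\log k)}$, so this is at most $\exp^{k+2}(k)$ for large $k$. The last claim follows from $\log^*(\exp^{k+2}(k))\le k+2+\log^*k$.
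\end{proof}

\subsection{Unrolled gradient descent}

We finally turn to the iteration that the NNs of \cite{KG,GKKS} emulate. For a step size $\alpha\in(0,1)$ let
\begin{equation}\label{eq:gd}
U^0(x):=0,\qquad U^{t+1}(x):=U^t(x)-\alpha\nabla_UJ(x,U^t(x)).
\end{equation}
Each step uses one layer of nodes $\varphi'$. For the cost in Theorem~\ref{thm:rate} and small $\alpha$, the iteration converges geometrically, and $U_j^k\in L^k\cN_k^1$ for some $L$. Depth $O(\log(1/\eps))$ therefore suffices there. For the iterates themselves we can determine the depth exactly.

\begin{theo}\label{thm:gd}
Assume Setting~\ref{set:control}, assume that $W$ has no zero entry, and let $\alpha\in(0,1)$. For generic $\varphi\in\cP$, every ball $\Omega$, every $j$ with $c_j\ne0$, and all $1\le d<n$ and $k\ge1$,
\[
\depth_d(U_j^k,\Omega)=k.
\]
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
The upper bound holds because $\varphi'$ is Lipschitz on bounded sets. We again write $x$ for $A^Nx$. The iterates depend continuously on $\varphi$, uniformly on balls. As before, it thus suffices to show for fixed $j,k,\Lambda,\Omega$ that $\dist_\Omega(U_j^k,\Lambda\cN_{k-1}^{n-1})>0$ for a dense set of $\varphi$.

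\emph{Step 1: The system.} By \eqref{eq:gd}, the vectors $z^t:=x+GU^t$, $0\le t<k$, satisfy
\begin{equation}\label{eq:unrolled}
z^t=x-\alpha\sum_{s<t}(1-\alpha)^{t-1-s}W\varphi'(z^s),\qquad U_j^k=-\alpha\sum_{s<k}(1-\alpha)^{k-1-s}c_j^\top\varphi'(z^s).
\end{equation}
This has the form \eqref{eq:system}, with $m=kn$ indices $(t,i)$ and a strictly block lower triangular matrix $S$. It is uniquely solvable, and $\Id-SD$ is invertible for every diagonal $D$. Write $Z^t(D)\in\R^{n\times n}$ for the block row $t$ of $Z(D)$.

\emph{Step 2: The base point.} Call $(\varphi,x)$ nondegenerate if the $kn$ numbers $z_i^t$ are distinct and all Jacobians $\partial z^t/\partial x$ are invertible. For $\varphi_a(\tau)=a\tau^2/2$ we have
\[
z^t=\big(\Id-a(1-(1-\alpha)^t)W+O(a^2)\big)x.
\]
So $(\varphi_a,x)$ is nondegenerate if $x$ has distinct entries, $Wx$ has no zero entry, and $a>0$ is small.

Let $\varphi$ be a polynomial with $\varphi''>0$. Degeneracy of $((1-\sigma)\varphi+\sigma\varphi_a,x)$ is the vanishing of a polynomial in $(\sigma,x)$, and we have just seen that this polynomial is nonzero. Hence, for a dense set of $\varphi_0\in\cP$ with $\varphi_0''>0$, there is an interior point $x^0$ of $\Omega$ such that $(\varphi_0,x^0)$ is nondegenerate. Let $D^0$ have the entries $\varphi_0''(z_i^t(x^0))$. Then all $Z^t(D^0)$ are invertible.

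\emph{Step 3: The index sets.} Choose $i$ with $(c_j)_i\ne0$ and put $i_0:=(k-1,i)$. The corresponding column of $S$ is zero, so
\[
\big(c^\top(\Id-D^0S)^{-1}\big)_{i_0}=-\alpha(c_j)_i\ne0.
\]
Thus Setting~\ref{set:system} holds. Put $I_0:=\{i_0\}$, and for $1\le s\le k-1$ let $I_s$ consist of all $(t,i)$ with $t\ge k-1-s$.

Let $(t,i)\in I_{s-1}$ and $v\ne0$. Then $(t-1,l)\in I_s$ for every $l$. By \eqref{eq:unrolled}, the derivative at $D^0$ of $(Z^t(D)v)_i$ with respect to the entry $(t-1,l)$ of $D$ is
\[
-\alpha W_{il}\,\big(Z^{t-1}(D^0)v\big)_l,
\]
which is nonzero for some $l$. Hence $I_s$ bends $I_{s-1}$. Lemma~\ref{lem:insert}, with $k-1$ in place of $k$, and Remark~\ref{rem:insert} now give the required functions $\varphi$ arbitrarily close to $\varphi_0$.
\end{proof}

In particular, for all $n\ge2$ and $k\ge1$ there is a function on $\R^n$ with $k$ layers of univariate $C^1$ nodes that is not a uniform limit, on any ball, of functions with $k-1$ layers of $(n-1)$-variate Lipschitz nodes and bounded path norm.

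\begin{remark}
For fixed $k$, $\Lambda$, and $\Omega$ the set \eqref{eq:open} is open and dense, so an error floor also occurs for polynomial costs. The statements for all $k$ and $\Lambda$ at once concern costs of class $C^2$, the regularity assumed in \cite{GKKS}. We make no such claim for a fixed cost of higher smoothness.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The class of compositional functions is not closed under strictly convex optimal control, even for linear dynamics, one input, and univariate cost terms. The networks of \cite{KG,GKKS} avoid the curse of dimensionality because they emulate a convergent iteration. For the generic problems studied here, no fixed compositional representation of the optimal control could take the place of that iteration. Moreover, as long as the path norm stays bounded, neither width nor adapted activation functions can replace any of its layers.

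Two questions remain open. The depth needed for accuracy $\eps$ in Theorem~\ref{thm:rate} lies between the orders $\log^*(1/\eps)$ and $\log(1/\eps)$, and we do not know its true growth. It would also be of interest to determine how much smoothness of the costs is needed before a representation of finite depth with Lipschitz nodes becomes possible.

\begin{thebibliography}{99}

\bibitem{Beloshapka} V.~K. Beloshapka. Analytic complexity of solutions of linear PDE systems with constant coefficients. arXiv:2612.41439 (2026).

\bibitem{Dahmen} W.~Dahmen. Compositional sparsity, approximation classes, and parametric transport equations. \emph{Constr. Approx.} 61 (2025), 219--283.

\bibitem{Dorronsoro} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95 (1985), 21--31.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics. \emph{CSIAM Trans. Appl. Math.} 1 (2020), 387--440.

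\bibitem{Implicit} L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Tsai. Implicit deep learning. \emph{SIAM J. Math. Data Sci.} 3 (2021), 930--958.

\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory} (2016).

\bibitem{FKF} K.~Filom, K.~P. Kording, and R.~Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859 (2020).

\bibitem{FSS} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17 (1984), 13--27.

\bibitem{GKKS} L.~Gr\"une, K.~Kleinberg, T.~Kruse, and M.~Sperl. Convexity and strict convexity for compositional neural networks in high-dimensional optimal control. arXiv:2511.05339 (2025).

\bibitem{KG} W.~Kang and Q.~Gong. Feedforward neural networks and compositional functions with applications to dynamical systems. \emph{SIAM J. Control Optim.} 60 (2022), 786--813.

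\bibitem{Kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory} (2015).

\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. In \emph{International Conference on Learning Representations} (2020).

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8 (1999), 143--195.

\bibitem{Poggio} T.~Poggio, H.~Mhaskar, L.~Rosasco, B.~Miranda, and Q.~Liao. Why and when can deep-but not shallow-networks avoid the curse of dimensionality: A review. \emph{Int. J. Autom. Comput.} 14 (2017), 503--519.

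\bibitem{Schwartz} J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27 (1980), 701--717.

\bibitem{SSKG} M.~Sperl, L.~Saluzzi, D.~Kalise, and L.~Gr\"une. Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559 (2025).

\bibitem{Stepanova} M.~A. Stepanova. Analytic complexity of differential algebraic functions. \emph{Sb. Math.} 210 (2019), 1774--1787.

\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory} (2016).

\bibitem{Vitushkin} A.~G. Vitushkin. On Hilbert's thirteenth problem and related questions. \emph{Russian Math. Surveys} 59 (2004), 11--25.

\end{thebibliography}

\end{document}
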